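# Optimistic Reflection of a Brownian: Strong Order 3/2 in Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a Brownian path are needed to compute, within $\varepsilon$, the position at time 1 of the reflected Brownian motion that it drives in a convex body. In a half-space this amounts to maximizing a Brownian motion, which Grill, Valko and Munos (2018) do with $O(\log^2(1/\varepsilon))$ evaluations. In a general convex body the classical bound is $\varepsilon^{-4}$, up to logarithms. We give an algorithm whose sample complexity and running time are $\varepsilon^{-2/3}$, up to logarithms, in every fixed dimension and with no smoothness assumption. We also prove that every algorithm needs order $\varepsilon^{-2/3}$ evaluations as soon as the boundary has one smooth curved patch. The optimal strong order is therefore $3/2$.

## 1 Introduction to sample-efficient Brownian reflection

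Let $D\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. A unit vector $n$ is a *normal* at $p\in\partial D$ if $\langle y-p,n\rangle\ge0$ for all $y\in D$. Given $z_0\in D$ and a standard Brownian motion $W$ in $\mathbb R^d$, the reflected Brownian motion solves
$$Z(t)=z_0+W(t)+K(t)\in D,\qquad K(t)=\int_0^t n(s)\,dL(s).$$
Here $L$ is continuous, nondecreasing and grows only when $Z\in\partial D$, and $n(s)$ is a normal at $Z(s)$. Tanaka (1979) proved that this equation has a unique solution $\Gamma w$ for every continuous driving path $w$, and that $\Gamma$ is continuous in the supremum norm $\|\cdot\|$.

An algorithm picks times in $[0,1]$ one after another and observes $W$ there. Its choices, including when to stop, may depend on earlier observations and on an independent random seed. It must return $\hat Z$ with $|\hat Z-Z(1)|\le\varepsilon$, with probability at least $1-\varepsilon$. Its *sample complexity* is the number $N$ of evaluations.

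**Motivation.** Reflection is a main reason to optimize a Brownian path. On a half-line, $K$ is a running maximum, so adaptive optimization gives very fast pathwise solvers (Calvin, Hefter and Herzwurm, 2017; Hefter and Herzwurm, 2017). Grill, Valko and Munos (2018) list this application for their optimistic algorithm OOB. On a curved boundary, however, the direction in which to maximize depends on the unknown solution. We ask how much of the speed-up survives.

**Prior work.** In a convex body, the projected Euler scheme with $n$ equal steps has error $O((\log n/n)^{1/4})$. The exponent improves to $1/2$ in polyhedra (Pettersson, 1995; Słomiński, 2001). Aida and Sasaki (2013) obtain comparable rates for Wong–Zakai approximations. These results allow variable coefficients, which ours do not. Non-adaptive methods cannot beat order $1/2$ even for the one-dimensional maximum (Ritter, 1990). For typical scalar equations without reflection, adaptive methods cannot beat order $1$ (Müller-Gronbach, 2004). Exact simulation, as in Blanchet and Murthy (2018), is a different task, because it samples a law without following a given path.

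**Our contribution.** We introduce ORB, for optimistic reflection of a Brownian. It has strong order $3/2$, up to logarithms, in every convex body, and it accesses $D$ only through projections. It combines OOB with three known ideas:

- replacing the domain locally by a half-space (Lépingle, 1995; Gobet, 2001);
- shortening the steps near the boundary, as Giles and Ramanan have proposed for multilevel Monte Carlo;
- removing bias with a randomly truncated telescoping sum (McLeish, 2011; Rhee and Glynn, 2015).

The exponent is easy to see in a ball. About $1/h$ time intervals of length $h^2$ meet the boundary, and a half-space step errs by $h^2$ on each. Once centered, these errors add up to $h^2\sqrt{1/h}=h^{3/2}$. The main work is to obtain the same rate when the boundary has corners and unbounded curvature at all scales.

**The price of curvature.** We prove a matching lower bound for all adaptive randomized algorithms. A single curved patch rules out the polylogarithmic complexity of the one-dimensional problem.

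## 2 New algorithm for Brownian reflection

Let $J$ be the smallest positive integer with $J^{43}2^{-3J/2}\le\varepsilon$, and let $h=2^{-J}$. A *scale* is a number $r=2^{-j}$ with $0\le j\le3J$. A *cell* of scale $r$ is an interval $I=[kr^2,(k+1)r^2]$. We write $W(I)$ for the increment over $I$, $\Pi$ for the projection onto $D$, and $B(z,R)$ for a closed ball.

To *probe* $z\in D$ at scale $r$, project the $2d$ points $z\pm J^2re_i$. If all lie in $D$, then $z$ is *far*, and $B(z,J^2r/\sqrt d)\subset D$. Otherwise $z$ is *near*. The first outside point $q$ then gives a boundary point $p=\Pi q$ with $|p-z|\le J^2r$, and a normal $\nu=(p-q)/|p-q|$ at $p$.

In the supporting half-space given by $(p,\nu)$, the push received during $I=[t,t+r^2]$ would be $\ell\nu$, where
$$\ell=\Big(\langle p-z,\nu\rangle+\max_{s\in I}\langle W(t)-W(s),\nu\rangle\Big)^+.\tag{1}$$
We compute the maximum with OOB, which has the following guarantee (Grill, Valko and Munos, 2018, Theorem 1).

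> For a standard Brownian motion on $[0,1]$ and $\delta<1/2$, OOB returns a value of the path that is within $\delta$ of the maximum with probability at least $1-\delta$. It uses $O(\log^2(1/\delta))$ evaluations in expectation.

We run it on the rescaled path with $\delta=2^{-J^2}$ and call the resulting estimate $\hat\ell$. Always $0\le\hat\ell\le\ell$.

The *bend* measures how far $D$ is from this half-space. With $R=J^{16}h$, it is
$$\beta=\max_v\ \operatorname{dist}(p+Rv,D)/R\in[0,1],\tag{2}$$
where $v$ ranges over $\nu$, an orthonormal basis of $\nu^\perp$, and the negatives of that basis.

**Algorithm 1 (ORB).** Output $\hat Z=\mathrm{Walk}(z_0,[0,1],h,\mathrm{Debiased})$.

$\mathrm{Walk}(z,I,\rho,\mathrm{Step})$, for a cell $I$ of scale $r\ge\rho$:

1. Probe $z$ at scale $r$. If it is far, return $\Pi(z+W(I))$.
2. If $r=\rho$, return $\mathrm{Step}(z,I)$, using the pair $(p,\nu)$ just found.
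3. Otherwise set $z\leftarrow\mathrm{Walk}(z,I',\rho,\mathrm{Step})$ for the four quarters $I'$ of $I$ in order, and return $z$.

$\mathrm{Flat}(z,I)$: return $\Pi(z+W(I)+\hat\ell\nu)$.

$\mathrm{Debiased}(z,I)$:

1. Let $\rho_0$ be the largest scale with $\rho_0\le h$ and $\rho_0\beta\le h^2$.
2. Draw an independent $G\in\{0,\dots,J\}$ with $\mathbb P[G\ge l]=2^{-l}$ for $l\le J$.
3. Compute $y_l=\mathrm{Walk}(z,I,2^{-l}\rho_0,\mathrm{Flat})$ for $0\le l\le G$.
4. Return $\Pi\big(y_0+\sum_{l=1}^G2^l(y_l-y_{l-1})\big)$.

Since $\rho_0\ge h^2$, no scale below $h^3$ is requested. The state passed to a cell $[t,t+r^2]$ depends only on the seed and on $W$ up to time $t$. Hence, given its input, each call of OOB faces a Brownian motion.

## 3 Guarantees: ORB is correct and has the optimal order

**Theorem 1.** *For every convex body $D$ there is $C$ such that, for all $z_0\in D$ and $\varepsilon<1/C$, ORB satisfies*
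$$\mathbb P\big[|\hat Z-Z(1)|>\varepsilon\big]\le\varepsilon\qquad\text{and}\qquad\mathbb E[N]\le C\varepsilon^{-2/3}\log^{91}(1/\varepsilon).$$
*The second bound also holds for the expected number of projections and arithmetic operations.*

**Theorem 2.** *Suppose that $\partial D$ is $C^3$ near some point at which its second fundamental form is nonzero. For every $z_0\in D$ there is $c>0$ such that, for $\varepsilon<c$, every algorithm with $\mathbb P[|\hat Z-Z(1)|>\varepsilon]\le c$ has*
$$\mathbb E[N]\ge c\,\varepsilon^{-2/3}.$$

Every convex body with $C^3$ boundary meets this assumption, at a boundary point farthest from $z_0$.

**Corollary 1.** *Let $1\le p<\infty$, and let $e_p(n)$ be the smallest $L_p$ error among algorithms with $\mathbb E[N]\le n$. Under the assumption of Theorem 2, for large $n$,*
$$c\,n^{-3/2}\le e_p(n)\le C_p\,n^{-3/2}\log^{137}n.$$
*The upper bound holds in every convex body.*

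The lower bound follows from Theorem 2 and Markov's inequality. For the upper bound, $\hat Z$ lies in $D$, and Proposition 1 below gives a failure probability smaller than any power of $\varepsilon$.

**Remark 1.** The powers of the logarithm do not depend on $d$, and we have not optimized them. The safety margins in ORB are chosen for the proof and are too large for practical precisions.

## 4 Analysis and the proof of Theorem 1

Constants $c,C$ depend only on $D$, and $J$ is large. An event is *negligible* if its probability is at most $e^{-cJ^2}$. A union of $h^{-O(1)}$ negligible events is negligible. We write $\operatorname{osc}(w,I)$ for the diameter of $w(I)$.

We use three standard facts. First, let $n$ be a normal at $p$, let $q\notin D$, and put $\tilde n=(\Pi q-q)/|\Pi q-q|$. Then $\tilde n$ is a normal at $\Pi q$, and
$$\langle p-q,n\rangle\le\operatorname{dist}(q,D)\le\langle y-q,\tilde n\rangle\quad\text{for all }y\in D.\tag{3}$$
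The left inequality also holds for $q\in D$.

Second, reflection is *nonexpansive*: the distance between two solutions driven by the same increments cannot increase, since $\langle Z-Z',dK-dK'\rangle\le0$. We write $\Phi_I(z)$ for the exact position at the end of $I$ of the solution started from $z$ at its beginning.

Third, the transition density of reflected Brownian motion in a bounded Lipschitz domain satisfies
$$p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le1\tag{4}$$
(Bass and Hsu, 1991; for $d=2$, apply their result to $D\times[0,1]$).

### 4.1 How much the normals turn

Fix a ball $B(c_D,r_D)\subset D$. We begin with a standard estimate.

**Lemma 1.** *There are $C_0$ and $\eta_0>0$ with the following property. If $\operatorname{osc}(w,I)\le\eta$, then $\operatorname{osc}(\Gamma w,I)\le C_0\eta$. If moreover $\eta\le\eta_0$, then $L$ grows by at most $C_0\eta$ on $I$.*

*Proof.* Restart at the beginning of $I$, at the point $z$. A normal $n$ at $p$ satisfies $\langle c_D-p,n\rangle\ge r_D$. As long as $|Z-z|\le r_D/2$, we therefore have $\langle c_D-z,n\rangle\ge r_D/2$, and so $L\le C|K|$. Also
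$$|K(t)|^2=2\int_0^t\langle Z-z-w,dK\rangle\le2\eta L(t).$$
Hence $L\le C\eta$ and $|Z-z|\le C\eta$. For small $\eta$, the path never reaches distance $r_D/2$ from $z$. For $\eta>\eta_0$, use that $D$ is bounded. ∎

**Definition 1.** Let $\mathcal N(x,s)$ be the set of all normals at points of $\partial D\cap B(x,s)$. The *turning* $\omega(x,s)\in[0,2]$ is its diameter, taken to be zero if the set is empty.

On a smooth boundary, $\omega(\cdot,s)$ is $O(s)$ and is supported in a layer of width $s$. The next lemma says that every convex body behaves this way on average.

**Lemma 2.** *For $z\in D$ and $0<s\le R$,*
$$\operatorname{vol}\{x\in D\cap B(z,R):\operatorname{dist}(x,\partial D)\le s\}\le CsR^{d-1},$$
$$\int_{D\cap B(z,R)}\omega(x,s)\,dx\le Cs^2R^{d-2}\,\omega(z,CR).$$

*Proof.* First let $R\le R_0$, a small constant. If $B(z,2R)$ misses $\partial D$, both left sides vanish. Otherwise put the origin at a boundary point in this ball, and point the vertical axis at $c_D$.

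Over the horizontal ball of radius $r_D$, the lower boundary of $D$ is the graph of a bounded convex function $f$ of $m=d-1$ variables. This function is $C$-Lipschitz on the ball of half the radius, and near the origin its graph is all of $\partial D$. Points within $s$ of the boundary lie within vertical distance $Cs$ of the graph. This proves the first bound.

Subgradients correspond to normals by $v\mapsto(-v,1)/\sqrt{1+|v|^2}$, which is bi-Lipschitz on bounded sets. Let $\sigma(x,s)$ be the diameter of the set of subgradients over $B(x,s)\subset\mathbb R^m$. The Hessian of $f$ is a positive semidefinite measure, so it is dominated by its trace $\mu=\Delta f$. We claim that
$$\sigma(x,s)\le Cs^{1-m}\mu(B(x,4s)),\qquad\mu(B(x,s))\le Cs^{m-1}\sigma(x,2s).$$

For the first inequality, two applications of Poincaré's inequality give an affine function $A$ with $\int_{B(x,4s)}|f-A|\le Cs^2\mu(B(x,4s))$. The convex function $f-A$ has Lipschitz constant at most $Cs^{-m-1}\int_{B(x,4s)}|f-A|$ on $B(x,2s)$. See Evans and Gariepy (1992, §5.6 and §6.3) for these facts. For the second inequality, take a cutoff $\chi$ and a subgradient $v$ at $x$, and use $\int\chi\,d\mu=-\int\langle\nabla\chi,\nabla f-v\rangle$.

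By the claim and Fubini's theorem, the integral in the lemma is at most
$$Cs\int_{B(0,3R)}\sigma(x,s)\,dx\le Cs^2\mu(B(0,7R))\le Cs^2R^{d-2}\omega(z,CR).$$

For $R>R_0$, enlarge $C$ so that $\omega(z,CR)=2$. If $s\le R_0$, cover $D$ by finitely many balls of radius $R_0$. If $s>R_0$, both bounds are trivial. ∎

We now define the event on which the analysis takes place.

**Definition 2.** Let $Z$ start at $z$, and let $H\in\{h,1\}$. The event $\mathcal C(z,H)$ requires the following for all scales $r\le H$ and all integers $2\le i\le17$. The index $k$ ranges over $0\le k<H^2/r^2$.

- **(C1)** $\operatorname{osc}(W,I)\le Jr$ for every cell $I\subset[0,H^2]$ of scale $r$.
- **(C2)** At most $J^{i+3}H/r$ indices $k$ have $\operatorname{dist}(Z(kr^2),\partial D)\le J^ir$.
- **(C3)** $\sum_k\omega(Z(kr^2),J^ir)\le J^{2i+4}\,\omega(z,J^{i+1}H)$.

**Lemma 3.** *The complement of $\mathcal C(z,H)$ is negligible, uniformly in $z$.*

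*Proof.* Gaussian tails and a union bound give (C1).

For the other two parts we use Khasminskii's argument. Let $g\ge0$, and suppose that $S=\sum_kg(Z(kr^2))$ has mean at most $M$ from every starting point. Then $g\le M$, and $S>2M$ has probability at most $1/2$. Restarting each time the running sum has gained more than $2M$ gives
$$\mathbb P[S>3J^2M]\le2^{-J^2}.\tag{5}$$

Put $s=J^ir$, and let $g$ be the indicator of the layer of width $s$. Lemma 2 and (4), summed over annuli, give $\mathbb E_y\,g(Z(t))\le Cs/\sqrt t$. So we may take $M=CJ^iH/r$, and (C2) follows from (5).

For (C3), let $\omega_*=\omega(z,J^{i+1}H)$ and $g(x)=\omega(x,s)\mathbf 1\{|x-z|\le J^iH\}$. For all $y\in D$ and $R>0$,
$$\int_{D\cap B(y,R)}g\le C\omega_*s^2R^{d-2}.$$
For $R\le s$ this follows from $g\le\omega_*$. For $s<R\le J^iH$, apply Lemma 2 to $B(y,R)$, which we may assume meets $B(z,J^iH)$. For larger $R$, apply it to $B(z,J^iH)$.

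Now (4) gives $\mathbb E_y\,g(Z(t))\le C\omega_*s^2/t$, so we may take $M=CJ^{2i+1}\omega_*$. Under (C1), the path stays in $B(z,J^iH)$ by Lemma 1. Hence (5) gives (C3). ∎

### 4.2 Stability of the reflection

The classical estimate for $\Gamma$ in a convex body is Hölder with exponent $1/2$. We need a Lipschitz estimate, with a constant controlled by the turning along only one of the two solutions.

**Lemma 4.** *Let $Z=\Gamma w$ and $Z'=\Gamma w'$ start at the same point, with $\|w-w'\|\le\eta\le\eta_0/3$. Partition time into blocks $[t_k,t_{k+1}]$ on which $w$ oscillates by at most $\eta$. Let $\mathcal N_k=\mathcal N(Z(t_k),(C_0+3)\eta)$, with diameter $\omega_k$. Call $k$ exposed if $\mathcal N_k\ne\emptyset$, and in that case pick $\nu_k\in\mathcal N_k$. Then*
$$\|Z-Z'\|\le C\eta\Big(1+\sum_k\omega_k+\sum_{k,k'}|\nu_k-\nu_{k'}|\Big),$$
*where the last sum is over consecutive exposed indices.*

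*Proof.* Put $e=w-w'$ and $U=K-K'=Z-Z'-e$. On block $k$, let $\nu=\nu_j$ for the last exposed $j\le k$. Before the first exposed block, use the normal of that block. If no block is exposed, use any unit vector.

Let $m\nu$ be the point of the segment $[-2\eta,2\eta]\nu$ closest to $U$, and put $V=U-m\nu$. Within a block,
$$d|V|^2=2\langle V,n\rangle\,dL-2\langle V,n'\rangle\,dL'.$$
We show that $\langle V,n\rangle$ and $-\langle V,n'\rangle$ are at most $\omega_k|V|$ at the respective contact times. We may assume $\omega_k<1$, so any two elements of $\mathcal N_k$ have inner product at least $1/2$.

*Contact of $Z$.* Here $k$ is exposed, $n\in\mathcal N_k$, and $\langle U,n\rangle\le\eta$. If $m=2\eta$, then $\langle V,n\rangle\le0$. Otherwise $\langle V,\nu\rangle\le0$, and so $\langle V,n\rangle\le\langle V,n-\nu\rangle\le\omega_k|V|$.

*Contact of $Z'$.* The point $q=Z'+V=Z-e-m\nu$ lies within $3\eta$ of $Z$. By (3), $-\langle V,n'\rangle\le\operatorname{dist}(q,D)$, so we may assume $q\notin D$. Then $k$ is exposed, and the normal $\tilde n$ of (3) belongs to $\mathcal N_k$. If $m=-2\eta$, then (3) with $y=Z$ gives $\operatorname{dist}(q,D)\le\langle e+m\nu,\tilde n\rangle\le0$, which is impossible. So $\langle V,\nu\rangle\ge0$, and (3) with $y=Z'$ gives
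$$\operatorname{dist}(q,D)\le-\langle V,\tilde n\rangle\le\langle V,\nu-\tilde n\rangle\le\omega_k|V|.$$

By Lemma 1, $|V|$ thus grows by at most $C\eta\omega_k$ on block $k$. Replacing $\nu_k$ by $\nu_{k'}$ changes it by at most $2\eta|\nu_k-\nu_{k'}|$. Finally, $V(0)=0$ and $|Z-Z'|\le|V|+3\eta$. ∎

**Lemma 5.** *On $\mathcal C(z,H)$, for every scale $\rho\le h$ and every continuous $w'$ on $[0,H^2]$ with $w'(0)=0$,*
$$\|w'-W\|\le12J^2\rho\quad\Longrightarrow\quad\|\Gamma w'-Z\|\le CJ^{13}\rho.$$

*Proof.* Apply Lemma 4 with $\eta=12J^2\rho$ and the cells of scale $\rho$ as blocks. By (C3) with $i=3$, we have $\sum_k\omega_k\le2J^{10}$.

For consecutive exposed $k<k'$, choose the scale $r$ with $r^2/4<t_{k'}-t_k\le r^2$. Let $u$ be the largest multiple of $r^2$ not exceeding $t_k$. By (C1) and Lemma 1, $|\nu_k-\nu_{k'}|\le\omega(Z(u),J^3r)$. At most four pairs give the same $(r,u)$. Summing (C3) over the scales bounds the last sum in Lemma 4 by $CJ^{11}$. ∎

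### 4.3 The local error

**Lemma 6.** *Let $z$ be near at scale $r\le h$, and let $I$ be a cell of scale $r$ with $\operatorname{osc}(W,I)\le Jr$. Then*
$$|\mathrm{Flat}(z,I)-\Phi_I(z)|\le3J^2r\,\omega(z,J^2r)+(\ell-\hat\ell).$$

*Proof.* Put $R=J^2r$ and $\omega=\omega(z,R)$. Write the exact solution on $I$ as $Z=z+w+L\nu+E$. By Lemma 1 it stays in $B(z,R)$, and $\|E\|\le C_0Jr\omega$.

The height $\langle Z-p,\nu\rangle$ is nonnegative. By (1), the final value of $L$ is therefore at least $\ell-\|E\|$. At a contact time with normal $n$, the height is at most $\langle Z-p,\nu-n\rangle\le2R\omega$. Applying this at the last contact time, if there is one, shows that the final value of $L$ is at most $\ell+2R\omega+\|E\|$.

Hence $|K-\ell\nu|\le3R\omega$ at the end of $I$. Projecting onto $D$ cannot increase the distance to $\Phi_I(z)$. ∎

**Lemma 7.** *Fix $z\in D$, a cell $I$ of scale $h$, and a scale $\rho\le h$. Outside a negligible event,*
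$$|\mathrm{Walk}(z,I,\rho,\mathrm{Flat})-\Phi_I(z)|\le J^{35}\rho\,\omega(z,J^{15}h)+h^3.$$
*This walk visits at most $CJ^{17}h/\rho$ cells in expectation.*

*Proof.* Shift $I$ to $[0,h^2]$, let $Z$ start at $z$, and work on $\mathcal C(z,h)$. The leaves of the recursion partition $I$. We first build a path $w'$ whose exact reflection passes through the computed states.

On a far leaf, take $w'=W$. By (C1) there is no contact, so the step is exact. On a near leaf $I'$ entered at $x$, put $y=x+W(I')+\hat\ell\nu$. Let $w'$ make four successive linear moves,
$$p-x,\qquad-\hat\ell\nu,\qquad\Pi y-p,\qquad y-\Pi y.$$
They sum to $W(I')$. The reflected path travels to $p$, rests there, travels to $\Pi y$, and rests there. The moves have total length at most $11J^2\rho$, so $\|w'-W\|\le12J^2\rho$.

By Lemma 5, every computed state is within $CJ^{13}\rho$ of $Z$ at the same time. If a cell of scale $r$ is entered at time $u$ in state $x$, it follows that
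$$B(x,J^2r)\subset B(Z(u),J^{14}r).$$
By (C2), at most $J^{17}h/r$ visited cells of scale $r$ are near. Only near cells are split, so at most $CJ^{17}h/\rho$ cells are visited. Off $\mathcal C(z,h)$ the count is at most $2h^{-4}$. This proves the bound on its mean.

By nonexpansiveness, the final error is at most the sum of the errors made on the leaves. By Lemma 6 and (C3) with $i=14$, this sum is at most $3J^{34}\rho\,\omega(z,J^{15}h)$ plus the errors of OOB. Outside a negligible event, the latter total at most $h^{-4}2^{-J^2}\le h^3$. ∎

The algorithm does not know $\omega$, but the bend is an adequate substitute.

**Lemma 8.** *The bend (2) satisfies $\beta\le\omega(p,R)$ and $\omega(p,R/(2\sqrt d))\le8\sqrt d\,\beta$.*

*Proof.* If $q=p+Rv\notin D$, then $\Pi q\in B(p,R)$ and $\langle p-q,\nu\rangle\le0$. By (3), $\operatorname{dist}(q,D)\le\langle p-q,\tilde n-\nu\rangle\le R\,\omega(p,R)$.

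Put $s=R/(2\sqrt d)$. The convex hull of the points $p+Rv$ contains the half-ball $\{y\in B(p,2s):\langle y-p,\nu\rangle\ge0\}$. By convexity, $\operatorname{dist}(\cdot,D)\le\beta R$ on it. Let $n\ne\nu$ be a normal at $p'\in B(p,s)$. The point $y=p'+s(\nu-n)/|\nu-n|$ lies in the half-ball. By (3), $\beta R\ge\langle p'-y,n\rangle=s|\nu-n|/2$, so $|\nu-n|\le4\sqrt d\,\beta$. ∎

### 4.4 Correctness and sample complexity

Let $0=t_0<t_1<\cdots$ be the endpoints of the leaves of the outer walk, and let $z_k$ be the computed state at $t_k$. Put $\theta=J^{43}h^{3/2}\le\min(\varepsilon,h)$.

**Proposition 1.** *Outside a negligible event, $|z_k-Z(t_k)|\le\theta$ for all $k$.*

*Proof.* For a debiased leaf $I$ entered at $z$, define $y_l$ for all $l\le J$, whether or not it is computed. Call the leaf *sound* if
$$|y_l-\Phi_I(z)|\le J^{36}2^{-l}h^2\quad\text{for all }l\le J.$$
By Lemma 8, $\omega(z,J^{15}h)\le C\beta$, and by construction $\rho_0\beta\le h^2$. Apply Lemma 7 conditionally on the past, for each cell of scale $h$ and each $l$. Outside a negligible event, all debiased leaves are sound.

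Now condition on the whole path $W$, and assume that $\mathcal C(z_0,1)$ holds. The only randomness left is in the variables $G$. Whether a leaf is sound is determined before its own $G$ is drawn. For a sound leaf put
$$\xi=y_0+\sum_{l=1}^G2^l(y_l-y_{l-1})-\Phi_I(z),\qquad\zeta=J^{38}h^2.$$
Then $|\xi|\le\zeta$. Its conditional mean is $\bar\xi=y_J-\Phi_I(z)$, and $|\bar\xi|\le\zeta h$.

Let $e_k=|z_k-Z(t_k)|$. Stop when $e_k>\theta$, when the next leaf is an unsound debiased leaf, or when $t_k=1$. Far leaves are exact and do not increase $e_k$. A debiased leaf entered before the stop has $\operatorname{dist}(Z(t_k),\partial D)\le J^3h$. By (C2) there are at most $n=J^6/h$ such leaves.

On such a leaf, $v=\Phi_I(z_k)-Z(t_{k+1})$ satisfies $|v|\le e_k\le\theta$. Therefore
$$e_{k+1}^2\le|v+\xi|^2\le e_k^2+2\langle v,\xi-\bar\xi\rangle+2\theta\zeta h+\zeta^2.$$
The terms $2\langle v,\xi-\bar\xi\rangle$ are martingale differences bounded by $4\theta\zeta$. By Azuma's inequality, their sum is at most $4J\theta\zeta\sqrt n$, except with probability $e^{-J^2/2}$. Since $\zeta\sqrt n=\theta/J^2$, at the stop we have
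$$e_k^2\le\theta^2\big(4/J+2h\sqrt n/J^2+J^{-4}\big)<\theta^2.$$
So, outside a negligible event, the stop occurs at time 1 with all errors at most $\theta$. ∎

**Proposition 2.** *ORB uses at most $CJ^{62}/h$ evaluations, projections and arithmetic operations in expectation.*

*Proof.* Suppose that $\mathcal C(z_0,1)$ and the conclusion of Proposition 1 hold. By (C2), the outer walk visits at most $CJ^6/h$ cells. By Lemma 8 and (C3), the bends of its debiased leaves satisfy
$$\sum\beta\le\sum_k\omega(Z(kh^2),J^{17}h)\le2J^{38}.$$
On the remaining negligible event, both quantities are at most $2h^{-2}$. The two bounds therefore hold in expectation, up to constants.

By Lemma 7, the expected number of cells visited inside a debiased leaf, given the past, is at most
$$\sum_{l=0}^J2^{-l}\,\frac{CJ^{17}h}{2^{-l}\rho_0}\le CJ^{18}\Big(1+\frac{2\beta}h\Big).$$
In total, at most $CJ^{56}/h$ cells are visited in expectation. Each costs $O(1)$ projections and at most one call of OOB. Given its input, such a call makes $O(J^4)$ evaluations in expectation. Its tree has depth $O(J^2)$, so with a priority queue each evaluation costs $O(J^2)$ operations. ∎

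The choice of $J$ gives $J\asymp\log(1/\varepsilon)$ and $1/h\le2J^{29}\varepsilon^{-2/3}$. Propositions 1 and 2 thus prove Theorem 1.

## 5 The lower bound and the proof of Theorem 2

We add small tangential bumps to $W$ in cells that the algorithm has not examined. They barely change the law of $W$, but they move $Z(1)$ by order $h^{3/2}$. This way of bounding fluctuations from below is in the spirit of Chatterjee (2019).

Choose coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $D$ is $\{y\ge f(x)\}$ near the origin, with
$$f(0)=0,\qquad\nabla f(0)=0,\qquad\kappa=\partial_{11}f(0)>0.$$
Fix $R_1$ so that this description holds in $B(0,3R_1)$, with $|\nabla f|\le1$, $\partial_{11}f\ge\kappa/2$, and bounded derivatives up to order three. We will choose a small power of two $R$, then a small $\alpha\le1$, and then a large $J$. As before $h=2^{-J}$, and we put $a=\alpha h^{3/2}$. Constants $C$ do not depend on $R$, $\alpha$ or $J$.

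A cell $I=[t,t+h^2]\subset[\frac12,\frac12+R^2]$ is *selected* if $Z(t)=(x,y)$ lies in $B(0,R_1)$ and $y-f(x)\le h$. Its *bump* is
$$\psi_I=a\Lambda_I\cdot(e_1,\partial_1f(x)),$$
where $\Lambda_I$ is the tent function of height one on $I$. For a set $S$ of selected cells, put $W^S=W+\sum_{I\in S}\psi_I$. Write $W^{\rm all}$ when $S$ contains them all, and put $F(w)=\Gamma w(1)$.

Let $h_I=h+\operatorname{osc}(W,I)$. By (4), a given cell is selected with probability at most $Ch$. Selection is independent of the increments on the cell, so
$$\mathbb E\,\#\{I\text{ selected}\}\le C/h,\qquad\mathbb E\sum_{I\text{ selected}}h_I^2\le Ch.\tag{6}$$

Inside a chart, write $(w,b)$ for the starting point plus the driving path. By the one-dimensional reflection formula, the solution satisfies
$$x=w-\int\nabla f(x)\,d\ell,\qquad y=b+\ell,\qquad\ell(t)=\max_{s\le t}\big(f(x(s))-b(s)\big)^+.$$
Add a perturbation $(\psi^x,\psi^y)$ to the driving path, and mark the new solution with primes. Put $u=x'-x$, $k=u-\psi^x$, $\lambda=\ell'-\ell$ and $g=\nabla f(x)$. Then
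$$k(t)=-\int_0^t\big(\nabla f(x')-\nabla f(x)\big)d\ell'-\int_0^tg\,d\lambda,\qquad\|\lambda\|\le\sup|\nabla f|\,\|u\|+\|\psi^y\|,\tag{7}$$
where the supremum is over a ball containing both paths.

We first show that one bump does little.

**Lemma 9.** *On $\mathcal C(z_0,1)$, for every set $S$ of selected cells and every selected $I\notin S$,*
$$|F(W^{S\cup\{I\}})-F(W^S)|\le Cah_I.$$

*Proof.* The two solutions agree at the left endpoint $t$ of $I$. By Lemma 5 with $\rho\asymp h^{3/2}$, their common position is within $h$ of $Z(t)=(x,y)$. By Lemma 1, both stay within $Ch_I$ of $p=(x,f(x))$ during $I$, and both receive a total push of at most $Ch_I$. Note that $h_I\le2Jh$.

Use the chart centered at $p$ whose vertical axis is the normal at $p$. There the bump is horizontal, the Hessian is bounded, and the gradient is at most $Ch_I$ on the relevant ball. So $\|\lambda\|$ and the first integral in (7) are at most $Ch_I\|u\|$.

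For the second integral, split $I$ into cells of a scale $r\asymp h^{7/4}$. On each of them, $g$ oscillates by at most $CJr$. Replacing $g$ by a step function and summing by parts gives
$$\Big\|\int g\,d\lambda\Big\|\le CJr\,h_I+C\|\lambda\|\big(h_I+Jh^2/r\big)\le Ch_I(a+\|u\|)$$
for large $J$. Since $\|u\|\le2a+\|k\|$ and $h_I$ is small, we obtain $\|k\|+\|\lambda\|\le Cah_I$. At the end of $I$ the solutions differ by $(k,\lambda)$. Afterwards they are driven by the same increments, so their distance cannot grow. ∎

Next we show that the bumps reinforce each other.

**Lemma 10.** *There are $R$ and $c_1>0$, independent of $\alpha$, such that for large $J$,*
$$\mathbb P\big[|F(W^{\rm all})-F(W)|\ge c_1a\big]\ge c_1.$$

*Proof.* With positive probability, $Z(1/2)$ lies within $R/10$ of $(0,R)$. Indeed, the segment from $z_0$ to this point lies in $D$, the map $\Gamma$ is continuous, and Wiener measure has full support. Condition on such a value and restart the clock and $W$ there.

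Let $\tau$ be the first time that $|W|=5R$, capped at $R^2$. By Lemma 1, up to $\tau$ the original and perturbed solutions stay within $CR$ of the origin, and $\ell,\ell'\le CR$. Put $\Lambda=\sum_{I\text{ selected}}\Lambda_I$, so that $u=a\Lambda e_1+k$. All these processes are adapted.

*Step 1: the effect of curvature.* Let $\sigma$ be the first time that $|k|=a$, capped at $\tau$. Up to $\sigma$ we have $|u|\le2a$, and $|\lambda|\le CRa$ by (7). By Itô's formula, $g$ is the sum of a martingale with quadratic variation at most $CR^2$ and a process with total variation at most $CR^2$. Also $|g|\le CR$. Integration by parts and Doob's inequality give
$$\mathbb E\sup_{t\le\sigma}\Big|\int_0^tg\,d\lambda\Big|\le CR^2a.$$
So this supremum is at most $R^{3/2}a$, except with probability $C\sqrt R$. In that case (7) gives $|k|\le CRa<a$, and hence $\sigma=\tau$. Since $\partial_1f(x')-\partial_1f(x)\ge\kappa a\Lambda/2-C|k|$, the first coordinate of $k$ satisfies
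$$-k_1(\tau)\ge\frac{\kappa a}2\int_0^\tau\Lambda\,d\ell'-CR^{3/2}a.\tag{8}$$

*Step 2: the bumps receive enough local time.* Consider the path that moves linearly to $(0,-4R)$ in time $R^2/2$ and back to $0$ at time $R^2$. Let $E$ be the event that $W$ stays within $R/10$ of it. By scaling, $\pi=\mathbb P[E]>0$ does not depend on $R$. On $E$ we have $\tau=R^2$, $\ell(\tau)\ge2R$ and $y(\tau)\ge3R$.

Let $s_1$ be the first contact time of $Z$, and let $s_{j+1}$ be the first one from time $s_j+2h^2$ on. Put $m=\lfloor\gamma R/h\rfloor$. By Lemma 1 and the strong Markov property, $\mathbb E\,\ell(s_{m+1}\wedge\tau)\le Cmh$. Fix $\gamma$, independently of $R$, so that $\ell(s_{m+1}\wedge\tau)<R$ except with probability $\pi/4$. On $E$, this inequality forces $s_{m+1}<\tau$.

Let $t_j$ be the first multiple of $h^2$ from $s_j$ on. Say that trial $j$ *succeeds* if both of the following hold:

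- $W$ oscillates by at most $h/(2C_0)$ on $[s_j,t_j]$;
- on $[t_j,t_j+h^2]$, the path $W-W(t_j)$ stays within $h$ of the linear path from $0$ to $(0,-14h)$.

Given the past at $s_j$, success has probability at least a constant $q>0$. So at least $qm/2$ of the first $m$ trials succeed, with probability tending to one as $J\to\infty$.

Consider a successful trial completed before $\tau$. Its cell is selected, by Lemma 1. For small $R$, the function $f(x)$ oscillates by at most $h$ on this cell. Hence $\ell(t_j+s)-\ell(t_j)$ is within $3h$ of $14s/h$ for $s\le h^2$. So $\ell$ gains at least $h$ on the middle half of the cell, where $\Lambda\ge1/2$. On the event of Step 1 we have $|\lambda|\le CRa$, so $\ell'$ gains at least $h/2$ there. Altogether,
$$\int_0^\tau\Lambda\,d\ell'\ge q\gamma R/9.$$

*Step 3: conclusion.* Fix $R$ so small that $C\sqrt R\le\pi/4$ and the first term in (8) is at least twice the second. With conditional probability at least $\pi/4$, the event $E$ holds and
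$$cRa\le|Z'(\tau)-Z(\tau)|\le Ca.$$
On $E$ we also have $B(Z(\tau),2R)\subset D$, since $f=O(R^2)$ nearby. With a positive probability independent of $\alpha$ and $J$, the path $W$ then moves by less than $R$ until the final time. In that case neither solution touches the boundary again, and their difference stays constant. ∎

*Proof of Theorem 2.* Consider an algorithm with failure probability $\delta$ and $\mathbb E[N]\le c_2/h$. Call a cell *examined* if the algorithm, run on $W$, evaluates the path in its interior. Let $S$ be the set of selected cells that are not examined. The paths $W$ and $W^S$ agree at all evaluated times, so with the same seed they produce the same output.

*The correct answers differ.* By the Cauchy–Schwarz inequality and (6),
$$\mathbb E\sum_{I\text{ selected and examined}}h_I\le\sqrt{\mathbb E[N]\cdot Ch}\le C\sqrt{c_2}.$$
Remove the examined bumps from $W^{\rm all}$ one at a time, using Lemma 9. Choose $c_2$ small. By Lemmas 3 and 10 and Markov's inequality,
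$$\mathbb P\big[|F(W^S)-F(W)|\ge c_1a/2\big]\ge c_1/2.\tag{9}$$

*The laws are close.* Given the seed and the observations, $W$ is a Brownian motion conditioned on its values at the evaluated times. For an unexamined cell $I=[t,t+h^2]$, put
$$\xi_I=\big(2W(t+h^2/2)-W(t)-W(t+h^2)\big)/h.$$
Conditionally, the $\xi_I$ are independent standard Gaussian vectors. They are also independent of the remainder $W-\frac h2\sum_I\Lambda_I\xi_I$, on which we condition as well.

Passing to $W^S$ shifts $\xi_I$ by a vector of length at most $4a/h$ if $I$ is selected, and by zero otherwise. This shift depends only on the $\xi_{I'}$ of earlier cells, which can be recovered in order from their shifted values. By the chain rule and (6), the relative entropy of the law of $(\text{seed},W^S)$ with respect to that of $(\text{seed},W)$ is at most
$$8(a/h)^2\cdot C/h\le C\alpha^2.$$
By Pinsker's inequality, the total variation distance is at most $C\alpha$. Fix $\alpha$ so that this is at most $c_1/4$.

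Finally, take the largest $J$ with $c_1a>4\varepsilon$, so that $h\asymp\varepsilon^{2/3}$. On the event in (9), the common output is wrong for at least one of the two paths. Hence $c_1/2\le2\delta+c_1/4$. An algorithm with $\delta<c_1/8$ must therefore have $\mathbb E[N]>c_2/h\ge c\,\varepsilon^{-2/3}$. ∎

## 6 Conclusion and possible extensions

Optimistic optimization, applied in local half-spaces and debiased at each step, computes reflected Brownian motion with strong order $3/2$ in every convex body. No algorithm has a higher order once the boundary has a smooth curved patch.

Our two bounds differ by a power of the logarithm, and we do not know which power is correct. Theorem 2 also says nothing about bodies whose curvature is carried by a fractal set, where other exponents may occur.

An extension to nonconvex domains or oblique reflection would need substitutes for two ingredients:

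1. Nonexpansiveness, which lets centered local errors add in squares without any smoothness of the flow.
2. The control of turning in Lemmas 2 and 4, which limits the effect of corners.
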